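# NEIGHBOUR-BLIND BETTING: HOW FAR ANYTIME-VALID TESTS ON A DEPENDENCY GRAPH CAN IMPROVE ON INDEPENDENT-SET PRODUCTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dependency graph on bounded data streams allows a sequential test of their means to multiply betting factors over independent sets. We determine what is lost by using the graph only in this way, against i.i.d. alternatives that obey it. On a disjoint union of cliques, mixtures of such products are growth-optimal. On *every* other graph there are alternatives of signal size $\mu$ on which they need order $\mu^{-2}$ rounds, while another valid test needs order $\mu^{-1}$. That test lets the stake on each stream depend on the same-round scores of its non-neighbours. On a fixed graph no test achieves more than this quadratic speed-up, and at bounded degree our bounds also match in the number of streams. We then consider centred noise whose density relative to the product of its marginals is bounded above and below. Every square-integrable e-variable with mean one under such noise is one of these *neighbour-blind* bets. For a fixed graph and a vanishing shift of the noise, this identifies the leading constant of the optimal growth rate over all valid tests. That constant can be arbitrarily smaller than what is attainable when the null is known to be i.i.d. over time.

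## 1 INTRODUCTION

An auditor watches many dependent streams of scores and must raise an alarm if some stream has a positive mean. The alarm time $\tau$ must satisfy

$$P(\tau<\infty)\le\delta\qquad\text{under every null }P. \tag{1}$$

Anonymous (2026), the *source paper* below, gives the auditor a dependency graph $D$ and bets on mixtures of products over its independent sets. Two results support that choice. Its Proposition 11 characterises the valid multilinear forms with non-negative coefficients in unbounded e-values. Its Theorem 4 treats bounded e-values under arbitrary dependence. Neither bounds what a general test can do with bounded scores *and* a graph.

Three streams show that there is a gap. On the path $a-c-b$, with scores $z_v\in[-1,1]$ and $e_v=1+z_v$, consider

$$E=1+\tfrac23z_c+\tfrac16(1+z_b)z_a=\tfrac13+\tfrac23e_c+\tfrac16e_ae_b-\tfrac16e_b. \tag{2}$$

This is non-negative because the scores are bounded. It is valid because the stake on $a$ is non-negative and independent of $z_a$. Its purpose is to cancel noise in stream $c$, and the one negative coefficient can be worth a quadratic speed-up.

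**Contributions.** Throughout, alternatives are i.i.d. over time and obey the graph.

1. **A larger class of bets, and a completeness theorem** (§3). Every square-integrable e-variable with mean one under a regular noise law (§2) is a neighbour-blind bet (Theorem 3). No multilinearity is assumed.
2. **The possible improvement is quadratic** (§4). Products are always optimal if and only if $D$ is a disjoint union of cliques. Otherwise a small growth rate $g$ can rise to order $\sqrt g$, and no further (Theorem 4).
3. **The optimal weak-signal constant** (§5). For a fixed graph and regular noise, it is the value of a concave quadratic problem over stakes (Theorem 5). When the best linear bet uses every stream, we characterise when the graph helps at leading order (Corollary 6).
4. **The cost of a conditional certificate** (§6). Allowing the null law to change between rounds costs an unbounded factor, already on three vertices (Theorem 7).

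All proofs are in Appendix A.

## 2 SETUP

Let $D$ be a graph on a set $V$ of $n$ vertices. For $S\subseteq V$, let $F(S)$ be the set of vertices neither in $S$ nor adjacent to it.

A *$D$-law* is a law on $[-1,1]^V$ under which $Z_A$ and $Z_B$ are independent whenever $B\subseteq F(A)$. It is *null* if all its means are at most zero, and *centred* if they all equal zero. As in the source paper, the sequential null says that each round's conditional law, given the past, is null. The *centred null* requires it to be centred.

**Three growth rates.** An *e-variable* is a Borel function $E\ge0$ with mean at most one under every null law. For an alternative $D$-law $Q$, define:

- $G_D(Q)$, the supremum of $\mathbb E_Q\log E$ over all e-variables.
- $G_{\rm prod}(Q)$, the supremum over finite sub-probability mixtures of products $\prod_{v\in I}(1+a_vz_v)$, with $I$ independent and $a_v\in[0,1]$.
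- $G_0(Q)$, the supremum over e-variables valid under arbitrary dependence.

Then $G_0\le G_{\rm prod}\le G_D$ (see A.3). The second class contains every increment of the source paper's method, for every cap on its stakes. The following standard facts translate rates into detection times.

**Lemma 1 (Rates and rejection times).**

*(i) Let $E$ be a bounded e-variable with $g=\mathbb E_Q\log E>0$. Rejecting when $\prod_tE(Z_t)\ge1/\delta$ satisfies (1), and $\mathbb E_Q\tau\le(\log(1/\delta)+\log\sup E)/g$.*

*(ii) Let $P$ be a finite mixture of null laws. Then $G_D(Q)\le{\rm KL}(Q\|P)$, and every test satisfying (1) has $\mathbb E_Q\tau\ge\log(1/\delta)/{\rm KL}(Q\|P)$.*

*(iii) If $P$ is any law giving each independent-set product mean at most one, the bounds in (ii) hold for $G_{\rm prod}$ and for tests that bet on predictable mixtures of products.*

Each of our upper bounds on $G_D$ exhibits such a mixture, so it constrains every sequential test.

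**Regular noise.** A random vector $\xi$ is *regular noise* if:

- its law is a centred $D$-law;
- its marginals $\pi_v$ have variances $\sigma_v^2>0$;
- it has a density $q$ with respect to $\pi=\bigotimes_v\pi_v$ that is bounded above and away from zero.

For example, every centred $D$-law with full support on a finite product set, and no constant coordinate, qualifies.

## 3 NEIGHBOUR-BLIND BETTING

A family of *stakes* $\lambda$ assigns to each $v$ a function $\lambda_v$ of $z_{F(v)}$. Its payoff is

$$Y_\lambda(z)=\sum_{v\in V}\lambda_v(z_{F(v)})\,z_v,$$

and we call $1+Y_\lambda$ a *neighbour-blind bet*. The streams are not ordered: two non-adjacent streams may each set the other's stake.

**Proposition 2 (Validity).** *For every $D$-law $P$ and $P$-integrable stakes,*

$$\mathbb E_PY_\lambda=\sum_v\mathbb E_P[\lambda_v]\,\mathbb E_P[Z_v]. \tag{3}$$

*Hence, for bounded stakes with $1+Y_\lambda\ge0$, the bet is an e-variable if the stakes are non-negative. Under the centred null they may have either sign.*

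Identity (3) is just the independence of $Z_v$ and $Z_{F(v)}$. The functions $\lambda_v$ may be learned from earlier rounds. Telescoping shows that independent-set products are neighbour-blind bets, as is (2).

### 3.1 WHY THESE BETS: A COMPLETENESS THEOREM

Proposition 2 uses little of the certificate. The graph also makes arbitrary functions of two non-adjacent blocks uncorrelated, which suggests that many more fair bets exist. They do not.

**Theorem 3 (Completeness).** *Let $\xi$ be regular noise and $f\in L^2(\pi)$. Suppose that $\int fp\,d\pi\le\int fq\,d\pi$ for every bounded density $p$ of a centred $D$-law. Then*

$$f=\mathbb Ef(\xi)+Y_\lambda\qquad\pi\text{-almost everywhere}$$

*for some square-integrable stakes $\lambda$. In particular, every e-variable $E\in L^2(\pi)$ with $\mathbb EE(\xi)=1$ is almost everywhere a neighbour-blind bet.*

*Proof sketch.* The $D$-laws do not form a convex set. Perturb several non-adjacent blocks with random signs whose product is fixed. Each outcome is still a $D$-law, but their average contains an interaction between the blocks, to which $f$ must be orthogonal. The only obstruction arises when a block is a single stream and the perturbation would move its mean. The components left unconstrained make up $Y_\lambda$. The full proof is in A.2. □

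## 4 WHAT THE LARGER CLASS BUYS: A QUADRATIC SPEED-UP

Let $n_1$ be the number of vertices in components of $D$ that are not complete. Let $k$ be the largest number of induced three-vertex paths that are pairwise disjoint and non-adjacent. Write $\chi$ for the chromatic number and $\Delta$ for the maximum degree.

**Theorem 4 (The quadratic law).** *For every graph $D$:*

*(a) Every $D$-law $Q$ satisfies*

$$G_D(Q)\le G_{\rm prod}(Q)+\sqrt{2\chi n_1\,G_{\rm prod}(Q)}.$$

*(b) If $k\ge1$ and $0<\mu\le1/16$, there is a $D$-law $Q$ with $k$ means equal to $\mu$, and the rest zero, such that*

$$G_{\rm prod}(Q)\le22k\mu^2,\qquad G_D(Q)\ge k\mu/2.$$

*(c) $n_1/(3(\Delta+1)^3)\le k\le n_1/3$.*

If $D$ is a disjoint union of cliques, then $n_1=0$ and products are optimal against every $D$-law. On any other graph, $G_D/G_{\rm prod}$ is unbounded. This includes the paths, cycles, stars and grids studied in the source paper.

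For $0<g\le k/12$, take $\mu=\sqrt{g/(22k)}$ in (b). Together with (a) and (c), this gives

$$\sup\{G_D(Q):G_{\rm prod}(Q)\le g\}\asymp\sqrt{n_1g},$$

with constants depending only on $\Delta$.

**The alternative.** On each of the $k$ paths, $Z_a$ and $Z_b$ are independent uniform signs and

$$Z_c=\mu-\tfrac14(1+Z_b)Z_a. \tag{4}$$

Thus stream $b$ records whether $c$ is exposed to the shock seen by $a$. The bet (2) hedges that shock exactly and returns $1+2\mu/3$ in every round.

**The gain survives noise.** With probability $\eta\in(0,1)$, replace $Z_c-\mu$ in (4) by an independent copy. On the three-vertex path the noise is now regular. As $\mu\to0$, products achieve at most $22\mu^2/(1-\eta)^2$, while neighbour-blind bets achieve at least $(2/\eta-o(1))\mu^2$ (A.4).

## 5 THE OPTIMAL RATE FOR WEAK SIGNALS

Fix $D$, regular noise $\xi$, and $m\in\mathbb R^V$ such that $\xi+\varepsilon m\in[-1,1]^V$ almost surely for small $\varepsilon>0$. Let $Q_\varepsilon$ be the law of $\xi+\varepsilon m$. For square-integrable stakes, put

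$$J(\lambda)=\sum_vm_v\,\mathbb E\lambda_v(\xi)-\tfrac12\,\mathbb EY_\lambda(\xi)^2.$$

Call $\lambda$ *safe* if $\int Y_\lambda p\,d\pi\le0$ for every bounded density $p$ of a null law. Safe stakes form a convex cone, which by (3) contains all non-negative stakes.

**Theorem 5 (Optimal constant).** *As $\varepsilon\downarrow0$,*

$$G_D(Q_\varepsilon)=\Big(\max_{\lambda\ \rm safe}J(\lambda)+o(1)\Big)\varepsilon^2.$$

*For the centred null the same formula holds with the maximum over all square-integrable stakes.*

For the centred null this is an unconstrained least-squares problem. For the one-sided null, the following criterion avoids any description of the safe cone.

**Corollary 6 (When the graph helps).** *In the setting of Theorem 5, let $\Sigma$ be the covariance matrix of $\xi$, and suppose all entries of $a=\Sigma^{-1}m$ are positive. Set*

$$r_v=\mathbb E\big[\xi_v\langle a,\xi\rangle\mid\xi_{F(v)}\big].$$

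*Then $G_D(Q_\varepsilon)/G_0(Q_\varepsilon)$ converges. The limit is one if every $r_v$ is almost surely constant, and exceeds one otherwise.*

So the graph helps at leading order exactly when non-neighbours predict a stream's covariance with the best linear bet. If they do not, no valid test improves on the leading constant of a bet that needs no certificate.

## 6 WHAT A CONDITIONAL CERTIFICATE COSTS

With an i.i.d. sample, one could reduce variance using the empirical covariance of any functions of two non-adjacent blocks. Under the conditional null this can be impossible.

**Theorem 7 (Conditional against i.i.d. nulls).** *Let $D$ be the three-vertex path and $0<\eta\le1/4$. There are finitely supported regular noise and a direction $m$ for which, as $\varepsilon\downarrow0$:*

*(a) $G_D(Q_\varepsilon)=(2+o(1))\varepsilon^2$.*

*(b) A test valid under all i.i.d. nulls, betting on blocks of rounds, has growth at least $(1/(4\eta)-o(1))\varepsilon^2$ per round.*

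*(c) Every wealth process that is a round-by-round supermartingale in the data filtration under all i.i.d. nulls has growth at most $(8+o(1))\varepsilon^2$.*

An auditor who knows that the null law is constant over time can therefore gain an arbitrarily large factor, but must leave the class in (c) to do so.

## 7 RELATED WORK

The closest work is Anonymous (2026), whose null and product class we adopt. Our results concern tests outside the scope of its two characterisations and contradict neither.

Growth-optimal e-variables and their duality with relative entropy are developed by Grünwald et al. (2024) and Larsson et al. (2025a). The single-clique step in A.3 is an instance of that duality. Complete classes are known under arbitrary dependence (Wang, 2025) and for hypotheses defined by linear constraints (Clerico, 2024; Larsson et al., 2025b). Theorem 3 concerns nonlinear independence constraints and identifies the linear constraints that survive mixing.

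Identity (3) is basic to Stein's method under local dependence (Chen & Shao, 2004). On the empty graph it is related to the co-valid e-variables of Ming et al. (2026). Control variates appear in betting for off-policy evaluation (Karampatziakis et al., 2021), and maximising $J$ is analogous to choosing optimal instruments (Chamberlain, 1987).

Our parametrisation by connected sets combines the Hoeffding decomposition with an idea of Drton & Richardson (2008) for binary models. Supermartingales are known to be powerless for exchangeability (Ramdas et al., 2022) and independence (Henzi & Law, 2024). Theorem 7 is a quantitative counterpart for testing means.

## 8 DISCUSSION AND LIMITATIONS

**Discussion.** A dependency graph permits both multiplying evidence and hedging noise. Independent-set products can miss the second use entirely, even on graphs where finding the best independent set is trivial.

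**Limitations.** The bounds in Theorem 4 match in the number of streams only at bounded degree. Theorems 3 and 5 require regular noise, and the error term in Theorem 5 is not uniform in the graph. We have no explicit description of the safe cone. All rates are for a known alternative and exclude the cost of learning the stakes.

## A PROOFS

We repeatedly use one observation: passing each coordinate through its own Markov kernel, independently, preserves the dependency graph.

### A.1 PROOF OF LEMMA 1

Part (i) follows from Ville's inequality and Wald's identity, with overshoot at most $\log\sup E$.

For (ii), $\mathbb E_PE\le1$ implies $\mathbb E_Q\log E\le{\rm KL}(Q\|P)$ by Jensen's inequality. The law $P^{\otimes\infty}$ is an average of laws $\bigotimes_tP_t$ with every $P_t$ null, so it rejects with probability at most $\delta$. If $\mathbb E_Q\tau<\infty$, Wald's identity and data processing give

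$$\mathbb E_Q[\tau]\,{\rm KL}(Q\|P)\ge\log(1/\delta).$$

In (iii) the wealth is a supermartingale under $P^{\otimes\infty}$, so Ville's inequality gives the same bound on the rejection probability. □

### A.2 PROOF OF THEOREM 3

**Step 1: coordinates for $D$-laws.** Use the Hoeffding decomposition $L^2(\pi)=\bigoplus_S\mathcal H_S$. Here $\mathcal H_S$ consists of the functions of $x_S$ that integrate to zero in each coordinate of $S$. The projections onto these spaces preserve boundedness.

Choose a bounded $\theta_C\in\mathcal H_C$ for each non-empty connected set $C$. Define

$$\theta_S=\prod_{C\text{ component of }D[S]}\theta_C,\qquad \theta_\varnothing=1,\qquad p^\theta_U=\sum_{S\subseteq U}\theta_S.$$

Integrating out a coordinate removes every term containing it, so $p^\theta_U$ is the marginal of $p^\theta_V$ on $U$. If $B\subseteq F(A)$, then $p^\theta_{A\cup B}=p^\theta_Ap^\theta_B$. Hence $p^\theta_V$, when non-negative, is the density of a $D$-law. Its means are $\int x_v\theta_{\{v\}}\,d\pi$.

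The density $q$ has this form. Its marginal $q_S$ factorises over the components of $D[S]$, and therefore so does its $\mathcal H_S$-component. From now on $\theta$ denotes the parameters of $q$. Note that $\theta_{\{v\}}=0$ for every $v$.

**Step 2: random signs.** Let $S\ne\varnothing$ have components $C_1,\dots,C_j$. Call $h=h_1\cdots h_j$ *neutral on $S$* if each $h_i\in\mathcal H_{C_i}$ is bounded, and $h_i\perp x_v$ whenever $C_i=\{v\}$.

Replace $\theta_{C_i}$ by $\theta_{C_i}+ts_ih_i$, where $s\in\{\pm1\}^j$. Since $q$ is bounded away from zero, for small $t>0$ every choice of $s$ gives a bounded density of a centred $D$-law.

Average over $s$ uniformly subject to $\prod_is_i=1$. Every non-empty proper subproduct of the signs has mean zero, and $p_V^\theta$ is affine in each $\theta_C$. The terms containing all of $\theta_{C_1},\dots,\theta_{C_j}$ are those indexed by $S\cup U$ with $U\subseteq F(S)$. The averaged density is therefore

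$$q+t^j\,h\,q_{F(S)}.$$

The hypothesis, applied to $h$ and to $-h$, gives

$$\int f\,h\,q_{F(S)}\,d\pi=0. \tag{5}$$

**Step 3: removing the marginal.** We have

$$h\,q_{F(S)}=h+\sum_{\varnothing\ne U\subseteq F(S)}h\,\theta_U.$$

Each $h\theta_U$ is neutral on the larger set $S\cup U$, since it vanishes if $U$ has a singleton component. Downward induction on $|S|$ in (5) shows that $f$ is orthogonal to every neutral function.

**Step 4: what remains.** We have $\mathcal H_S=\bigotimes_i\mathcal H_{C_i}$. For each isolated vertex $v$ of $D[S]$, split $\mathcal H_{\{v\}}=\mathbb Rx_v\oplus\mathcal H_v'$ orthogonally, and expand the tensor product.

The summand that uses $\mathcal H'_v$ at every isolated vertex is the closed span of the neutral functions on $S$, so $f$ has no component there. Every other summand consists of functions $x_v\,g(x_{S\setminus\{v\}})$, with $g\in L^2$ and $v$ isolated in $D[S]$. For such $v$ we have $S\setminus\{v\}\subseteq F(v)$.

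Summing over $S$ gives $f=\text{constant}+Y_\lambda$. By (3), the constant is $\mathbb Ef(\xi)$. □

### A.3 PROOF OF THEOREM 4(a)

**One clique.** Let $Q'$ be any law on a cube. Let $E^*$ maximise $\mathbb E_{Q'}\log E$ over the linear bets $E=1+\langle a,z\rangle$ with $a\ge0$ and $\sum_va_v\le1$. A maximiser exists by upper semicontinuity. Its value $g'$ is non-negative, so $E^*>0$ almost surely.

Differentiating along the segment from $E^*$ to another linear bet $E$, using monotone convergence, gives $\mathbb E_{Q'}[E/E^*]\le1$. Taking $E=1$ shows that $Q'/E^*$ has mass at most one. Put the missing mass at $(-1,\dots,-1)$ to obtain a law $P'$. Taking $E=1+z_v$ gives

$$\mathbb E_{P'}[1+Z_v]=\mathbb E_{Q'}[(1+Z_v)/E^*]\le1.$$

So $P'$ has non-positive means, and ${\rm KL}(Q'\|P')\le g'$.

It follows that $G_0(Q')=g'$. A linear bet is a mixture of $1$ and the factors $1+z_v$, so also $G_0\le G_{\rm prod}$.

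**The complete components.** Apply this to the marginal of $Q$ on each complete component, obtaining bets $E_i^*$, rates $g_i$ and laws $P_i$. Expanding $\prod_iE_i^*$ gives a mixture of independent-set products. Hence $\sum_ig_i\le G_{\rm prod}(Q)$.

**The other components.** Let $V_1$ be their union, and put $\mu_v=\max(\mathbb E_QZ_v,0)$. Starting from the marginal $Q_{V_1}$, reset each coordinate to $-1$ independently with probability $\mu_v/(1+\mu_v)$. The result $P_{V_1}$ is null for $D[V_1]$, and it dominates $Q_{V_1}/\prod_{v\in V_1}(1+\mu_v)$. Therefore

$${\rm KL}(Q_{V_1}\|P_{V_1})\le\sum_{v\in V_1}\mu_v\le\Big(n_1\sum_v\mu_v^2\Big)^{1/2}.$$

By concavity in $Z_v$,

$$\mathbb E_Q\log(1+\mu_vZ_v)\ge\tfrac{1+\mu_v}2\log(1+\mu_v)+\tfrac{1-\mu_v}2\log(1-\mu_v)\ge\mu_v^2/2.$$

Betting on the best colour class thus gives $\sum_v\mu_v^2\le2\chi\,G_{\rm prod}(Q)$.

Finally, $Q$ factorises over components, and $P_{V_1}\otimes\bigotimes_iP_i$ is null. Add the divergences and apply Lemma 1(ii). □

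### A.4 PROOF OF THEOREM 4(b) AND (c)

**The fast test.** Use (4) independently on the $k$ paths, and set all other scores to zero. This is a $D$-law: if two disjoint non-adjacent sets both meet a path, they meet it in its two independent endpoints.

Under any null the $k$ paths are mutually independent. The product of their bets (2) is therefore an e-variable, with growth $k\log(1+2\mu/3)\ge k\mu/2$.

**The bound on products.** Define $P$ by reweighting each path with the density

$$1-4\mu Z_b(1-Z_a) \tag{6}$$

relative to $Q$. Direct calculation gives

$$\mathbb E_PZ_a=0,\qquad\mathbb E_PZ_b=-4\mu,\qquad\mathbb E_PZ_aZ_b=4\mu,\qquad\mathbb E_PZ_c=0.$$

So for $s,s'\in[0,1]$,

$$\mathbb E_P(1+sZ_a)(1+s'Z_b)=1-4\mu s'(1-s)\le1.$$

An independent set meets each path in $\{c\}$ or in a subset of $\{a,b\}$, and the paths are independent under $P$. Hence every independent-set product has $P$-mean at most one. Lemma 1(iii) gives

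$$G_{\rm prod}(Q)\le{\rm KL}(Q\|P)=-\tfrac k4\log(1-64\mu^2)\le22k\mu^2.$$

**Part (c).** Every vertex $v$ of a non-complete component lies in an induced three-vertex path. If some vertex is at distance two from $v$, use a shortest path to it. Otherwise use $v$ and two non-adjacent vertices of its component.

This path meets or is adjacent to a maximum packing, so $v$ is within distance three of the packing's $3k$ vertices. Hence $n_1\le3k(\Delta+1)^3$. The inequality $3k\le n_1$ is immediate. □

**The noisy variant.** Using (6) with $\mu/(1-\eta)$ in place of $\mu$ again gives $\mathbb E_PZ_c=0$, which proves the bound on products. For the other bound, take $m$ to be the indicator of $c$, with stakes $\lambda_c=4/\eta$, $\lambda_a=(1+z_b)/\eta$ and $\lambda_b=0$. Then $\mathbb EY_\lambda(\xi)^2=4/\eta$, so $J(\lambda)=2/\eta$, and (8) below applies.

### A.5 PROOF OF THEOREM 5

**Upper bound.** Let $\mathcal P$ be the set of bounded $\pi$-densities of null laws. For the centred null, use centred laws instead.

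Define an operator $R_\varepsilon$ as follows. Independently for each $v$, with probability $\varepsilon|m_v|/\sigma_v^2$, replace coordinate $v$ by a draw from $(1-{\rm sgn}(m_v)x_v)\pi_v$. This changes a mean $u_v$ to

$$(1-\varepsilon|m_v|/\sigma_v^2)u_v-\varepsilon m_v.$$

Thus for $p\in\mathcal P$, the law $R_\varepsilon p$ translated by $\varepsilon m$ is null, and it is centred if $p$ is.

The density $R_\varepsilon p$ is a polynomial in $\varepsilon$ with bounded coefficients and constant term $p$. Write $R_\varepsilon q=q-\varepsilon H+O(\varepsilon^2)$, so that $\int H\,d\pi=0$. Apply (3) to $R_\varepsilon q$ and compare coefficients of $\varepsilon$. For all square-integrable stakes,

$$\int Y_\lambda H\,d\pi=\sum_vm_v\,\mathbb E\lambda_v(\xi). \tag{7}$$

Let $\mathcal K$ be the cone of finite sums $T=\sum_iw_i(p_i-q)$ with $w_i\ge0$ and $p_i\in\mathcal P$. For fixed $T$ and small $\varepsilon$, consider

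$$\Big(1-\varepsilon\sum_iw_i\Big)R_\varepsilon q+\varepsilon\sum_iw_iR_\varepsilon p_i=q-\varepsilon(H-T)+O(\varepsilon^2),$$

where the error is uniform in $x$. Its translate $P_\varepsilon$ by $\varepsilon m$ is a finite mixture of null laws.

Give $L^2(\pi)$ the equivalent Hilbert norm $\|u\|_*^2=\int u^2/q\,d\pi$. Since $q$ is bounded below, Taylor expansion gives

$${\rm KL}(Q_\varepsilon\|P_\varepsilon)=\tfrac12\varepsilon^2\|H-T\|_*^2+O(\varepsilon^3).$$

Let $T^*$ be the projection of $H$ onto the closure of $\mathcal K$ in this norm. By Lemma 1(ii),

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}G_D(Q_\varepsilon)\le\tfrac12\|H-T^*\|_*^2.$$

Put $f=(H-T^*)/q$. The optimality conditions for projection onto a convex cone are

$$\int f(p-q)\,d\pi\le0\quad(p\in\mathcal P),\qquad\int fT^*\,d\pi=0.$$

Also $\int fq\,d\pi=0$, because $H$ and $T^*$ integrate to zero. Theorem 3 now gives $f=Y_\lambda$, and for the one-sided null the first condition says that $\lambda$ is safe. The second condition gives

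$$\int fH\,d\pi=\int f^2q\,d\pi=\|H-T^*\|_*^2.$$

By (7), $J(\lambda)=\frac12\|H-T^*\|_*^2$. This proves the upper bound.

**Lower bound for the centred null.** For bounded stakes, $\mathbb E[\lambda_v(\xi)\xi_v]=0$, so

$$\mathbb E\log\Big(1+\varepsilon\sum_v\lambda_v(\xi)(\xi_v+\varepsilon m_v)\Big)=\varepsilon^2J(\lambda)+O(\varepsilon^3). \tag{8}$$

The error is uniform over uniformly bounded stakes. For small $\varepsilon$, Proposition 2 shows that the bet $1+\varepsilon\sum_v\lambda_v(z-\varepsilon m)z_v$ is valid for the centred null. Bounded stakes are dense, and $J$ is continuous in $L^2(\pi)$, so this case is complete.

**Lower bound for the one-sided null.** Safety concerns only laws with bounded density, so we smooth the bet to make it valid for all nulls. Fix a safe $\lambda$ and $\gamma\in(0,1)$, and put $s=\min_v\sigma_v^2$.

Partition $\mathbb R$ into intervals of length $\gamma s/2$. Call $z_v$ *regular* if the interval $I$ containing $z_v-\varepsilon m_v$ has positive $\pi_v$-mass. In that case let $\bar x$ be the mean of $\pi_v(\cdot\mid I)$, and define

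$$K_v(z_v,dx)=(1-\gamma)\,\pi_v(dx\mid I)+\gamma\Big(1+\frac{(1-\gamma)(z_v-\bar x)}{\gamma\sigma_v^2}\,x\Big)\pi_v(dx).$$

For small $\varepsilon$ we have $|z_v-\bar x|\le\gamma s$, so this is a probability law. Its mean is $(1-\gamma)z_v$. For other $z_v$, set $K_v(z_v,\cdot)=\pi_v$.

Let $K=\bigotimes_vK_v$, let $\Omega$ be the set where every coordinate is regular, and define

$$E=(1+\varepsilon KY_\lambda)\mathbf 1_\Omega.$$

*Validity.* Let $P$ be any null law and put $\omega=P(\Omega^c)$. After applying $K$, every mean is at most $\omega$. Next, independently with probability $\min(1,\omega/\sigma_v^2)$, replace coordinate $v$ by a draw from $(1-x_v)\pi_v$, which has mean $-\sigma_v^2$. Call the combined kernel $K'$. It maps $P$ to a null law with bounded density, so $\mathbb E_PK'Y_\lambda\le0$.

All these kernels have $\pi$-densities bounded independently of $\varepsilon$ and $P$, including conditionally on which coordinates are replaced. Their integrals of $Y_\lambda$ are therefore bounded in absolute value by a constant $B$. Some replacement occurs with probability at most $n\omega/s$, so $|KY_\lambda-K'Y_\lambda|\le2Bn\omega/s$. Consequently

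$$\mathbb E_PE\le1-\omega+\varepsilon B(1+2n/s)\,\omega.$$

Once $\varepsilon B(1+2n/s)\le1$, we have both $E\ge0$ and $\mathbb E_PE\le1$ for every null $P$.

*Growth.* We have $Q_\varepsilon(\Omega)=1$, and on $\Omega$,

$$KY_\lambda(z)=(1-\gamma)\sum_v(K\lambda_v)(z_{F(v)})\,z_v.$$

As functions of $\xi$, these stakes are bounded and converge uniformly, as $\varepsilon\downarrow0$, to $(1-\gamma)K^0\lambda$. Here $K^0$ is the kernel at $\varepsilon=0$. By (8),

$$\liminf_{\varepsilon\downarrow0}\varepsilon^{-2}G_D(Q_\varepsilon)\ge J\big((1-\gamma)K^0\lambda\big).$$

Each $K^0_v$ is $1-\gamma$ times conditional expectation on the partition, plus an operator of $L^2(\pi_v)$-norm at most $2\gamma$. As $\gamma\downarrow0$, the mesh tends to zero, so $K_v^0$ converges strongly to the identity. So does their tensor product. The right-hand side therefore tends to $J(\lambda)$. □

### A.6 PROOF OF COROLLARY 6

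The matrix $\Sigma$ is positive definite because $q$ is bounded below. By A.3, $G_0$ is attained by a linear bet. The inequality $\log(1+x)\le x-x^2/4$ on $[-1,1]$ shows that its coefficients are $O(\varepsilon)$. Since $a>0$, expansion (8) gives

$$G_0(Q_\varepsilon)=(J(a)+o(1))\varepsilon^2,\qquad J(a)=\tfrac12m^\top\Sigma^{-1}m>0.$$

For any square-integrable stakes $g$,

$$J(a+g)=J(a)+\sum_v\mathbb E[g_v(m_v-r_v)]-\tfrac12\mathbb EY_g^2,$$

and $\mathbb Er_v=(\Sigma a)_v=m_v$.

If every $r_v$ is constant, then $a$ maximises $J$ over all stakes. Otherwise take $g_v=t(m_v-r_v)$, which is bounded. For small $t>0$, the stakes $a+g$ are non-negative, hence safe, and $J(a+g)>J(a)$. Theorem 5 completes the proof. □

### A.7 PROOF OF THEOREM 7

Let $\xi_a$ and $\xi_b$ be independent, each taking the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Let $m$ be the indicator of $c$, so $Z_a=\xi_a$ and $Z_b=\xi_b$. Put $u=2|Z_a|-1$ and $w=2|Z_b|-1$, and set $\xi_c=suw/2$. Here $s$ is an independent sign equal to $-1$ with probability $\eta$. This noise is regular.

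**(a)** The stake $\lambda_c$ is constant, because $F(c)=\varnothing$. By sign symmetry, $\xi_c$ is orthogonal to $\lambda_a(\xi_b)\xi_a$ and to $\lambda_b(\xi_a)\xi_b$. Hence

$$J(\lambda)\le\lambda_c-\lambda_c^2/8\le2.$$

Equality holds for $\lambda_c=4$ with the other stakes zero. Apply Theorem 5.

**(b)** Take blocks of $N\ge1+1/(4\eta)$ rounds, and put

$$W=\sum_tZ_{c,t}-\frac12\sum_tu_tw_t+\frac1{2(N-1)}\sum_{t\ne t'}u_tw_{t'}.$$

Under an i.i.d. null, the last two terms cancel in expectation, so $\mathbb EW\le0$. Also $|W|\le2N$.

Under $Q_\varepsilon$, we have $\mathbb EW=N\varepsilon$. The terms $(s_t-1)u_tw_t/2$ and $u_tw_{t'}$ for $t\ne t'$ are centred and mutually orthogonal, so

$$\operatorname{Var}W=N\eta+\frac N{4(N-1)}\le2N\eta.$$

For small $\varepsilon$, the block bet $1+\varepsilon W/(2\eta)$ is therefore valid. Its expected logarithm is at least $N\varepsilon^2/(4\eta)-O(\varepsilon^3)$.

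**(c)** Let $\beta^2=2\varepsilon/(1-2\eta)$, and define

$$dP_\pm=(1\pm\beta u)(1\mp\beta w)\,dQ_\varepsilon.$$

For small $\varepsilon$, both are centred $D$-laws with the same finite support as $Q_\varepsilon$. At every history, the next wealth multiplier has mean at most one under both, and hence under their average $(1-\beta^2uw)Q_\varepsilon$. Its conditional expected logarithm under $Q_\varepsilon$ is at most the corresponding divergence,

$$-\tfrac12\log(1-\beta^4)=\Big(\frac2{(1-2\eta)^2}+o(1)\Big)\varepsilon^2\le(8+o(1))\varepsilon^2.\qquad\square$$
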